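# OPTIMAL SIMULATION EFFORT TO ESTIMATE INPUT VARIANCE BY PERTURBING THE INPUT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many simulation runs are needed to estimate the nonparametric input variance, namely the variance of the empirical influence function, when the analyst chooses the input distribution of each run and the runs use independent random numbers. We take the worst case over simulators with bounded output that draw $T$ variates from an input model built on $n$ observations, and we measure error against the largest possible value of the variance. For a fixed small error, the necessary and sufficient effort is of order $\min(T,\sqrt n)$. It remains so if the perturbations may be chosen adaptively, or if the variates drawn in each run are logged. If both are allowed, it falls to order $\min(\sqrt T,n^{1/4})$, which we attain by perturbing toward the inputs of the winners and losers in paired pilot runs. In three of the four settings we also determine the dependence on the error $\epsilon$, for all $T$ and $n$, up to a factor $\log^4(1/\epsilon)$.

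## 1 INTRODUCTION

A simulation driven by distributions fitted to data inherits the sampling error of those data. The usual summary of this effect is the input variance, which is used to widen confidence intervals and to decide where more data should be collected (Barton 2012; Song and Nelson 2015). It must itself be estimated by simulation, and a long line of work has tried to reduce the number of runs this takes.

One group of methods observes only the outputs. The nested bootstrap (Cheng and Holland 1997) needs more runs than the data size $n$. Lam and Qian (2019) estimate the influence function by random perturbation, relate the result to the infinitesimal jackknife in bagging (Wager et al. 2014), and reduce the effort to slightly more than $\sqrt n$. Lam and Qian (2022) show that subsampling removes the dependence on $n$, with an error of order $N^{-1/3}+n^{-1/2}$ from $N$ runs. A second group also uses the variates generated inside each run (Wieland and Schmeiser 2006; Lin et al. 2015; Lam and Qian 2017). A third idea, from the parametric case, is to choose the perturbation from pilot runs, as in the two-point method of Cheng and Holland (1998).

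These guarantees concern particular schemes and hold the simulator fixed. The horizon $T$, meaning the number of variates consumed by one run, is hidden in their constants, although it is often comparable to $n$ or larger. To our knowledge there is no published lower bound that applies to all schemes. It has therefore been unclear what the problem costs, and whether logging the variates or adapting the perturbations lowers that cost.

In this paper we answer both questions for bounded finite-horizon simulators. The governing quantity is
$$\kappa=\min(T,\sqrt n).$$
At a fixed accuracy, order $\kappa$ runs are necessary and sufficient. Thus the order $\sqrt n$, which Lam and Qian (2019) found for one scheme, is the exact worst-case cost for long horizons, and subsampling cannot remove it. Neither logging nor adaptivity changes this order alone. Together they reduce it to $\sqrt\kappa\le n^{1/4}$, and no further.

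Related thresholds are known elsewhere. Explained variance in a $p$-dimensional linear model can be estimated from order $\sqrt p$ passive samples (Kong and Valiant 2018). The first-order Fourier weight of a Boolean function can be estimated at a dimension-free cost if the function can be evaluated at chosen points (Matulef et al. 2010). Choosing a distribution lies between these two kinds of access. Our lower bounds do not cover an analyst who dictates the variates or reuses random numbers. They also do not cover intervals that avoid estimating the variance consistently (Lam 2022).

## 2 SETTING AND OVERVIEW OF THE RESULTS

We treat one input model. Any other input models are held at their fitted distributions and count as internal randomness of the simulator. Identify the $n\ge2$ observations with the labels $1,\dots,n$, so that the empirical distribution $\hat F$ is uniform.

A *run under* a probability vector $G$ draws $\mathbf X=(X(1),\dots,X(T))$ i.i.d. from $G$ and returns $Y\in[-1,1]$, using fresh random numbers. The conditional law of $Y$ given $\mathbf X$ is unknown and otherwise arbitrary. Write $h(\mathbf X)=E[Y|\mathbf X]$ and $\psi(G)=E_G[h(\mathbf X)]$. The empirical influence function and its variance are
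$$IF(j)=\sum_{t=1}^T\big(E_{\hat F}[h\,|\,X(t)=j]-\psi(\hat F)\big),\qquad \sigma^2=\frac1n\sum_{j=1}^nIF(j)^2 .$$
This is the estimand in equation (1) of Lam and Qian (2019). The Cauchy–Schwarz inequality and the orthogonality of first-order projections give
$$\theta:=\sigma^2/T\le Var_{\hat F}(Y)\le1. \tag{1}$$

A procedure is *$\epsilon$-accurate* if its estimate satisfies $P(|\hat\sigma^2-\sigma^2|\le\epsilon T)\ge2/3$ for every such simulator. It knows $T$ and may be randomized. It is *nonadaptive* if it chooses all its input distributions in advance, and *adaptive* if each choice may depend on earlier runs. It observes either *outputs only* or also the *logged inputs* $\mathbf X$ of each run. In each setting, $N^*$ is the least number of runs of an $\epsilon$-accurate procedure. Throughout, $c$, $C$ and $\epsilon_0$ are positive universal constants, and $c$ and $C$ may change from line to line.

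**Theorem 1 (Optimal simulation effort)** For all $n\ge2$, $T\ge1$ and $0<\epsilon\le\epsilon_0$,
$$c\,\mathcal N\le N^*\le C\,\mathcal N\log^4(1/\epsilon),$$
with $\mathcal N$ as follows.

| | Nonadaptive | Adaptive |
|---|---|---|
| Outputs only | $\dfrac{\kappa}{\epsilon^2}$ | $\min\Big(\dfrac{\kappa}{\epsilon^2},\dfrac{\kappa\sqrt n}{\epsilon}\Big)+\dfrac1{\epsilon^2}$ |
| Logged inputs | $\dfrac{\kappa}{\epsilon}+\dfrac1{\epsilon^2}\quad(\dagger)$ | $\dfrac{\sqrt\kappa}{\epsilon}+\dfrac1{\epsilon^2}$ |

In the entry $(\dagger)$, the upper bound is asserted only for $T\ge\sqrt n$. For $T<\sqrt n$, the upper bound of the entry above it applies. In particular, for fixed $\epsilon$, $N^*=\Theta(\sqrt\kappa)$ for adaptive procedures with logged inputs, and $N^*=\Theta(\kappa)$ in the other three settings.

The first row shows that, with outputs only, random perturbation is optimal up to logarithms as long as $\epsilon\ge n^{-1/2}$. Adaptivity pays only at finer accuracy.

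Boundedness is not essential at fixed accuracy. By (1), $\sqrt\theta$ is a seminorm of the output that is dominated by its standard deviation. If only $E_{\hat F}[Y^4]\le1$ is known, clipping $Y$ at $\pm A$ therefore changes $\theta$ by at most $2/A$. So the orders $\kappa$ and $\sqrt\kappa$ hold for this larger class as well.

Since $T$ may grow with $n$, we should check that $\sigma^2/n$ still approximates the actual variance caused by the data.

**Theorem 2 (Actual input variance)** Let the data be i.i.d. from $F$, and let the simulator have outputs in $[-1,1]$ and not depend on the data. Put $V=n\,Var(\psi(\hat F))$.

(a) If $T\le n/2$, then $E|\sigma^2-V|\le CT\sqrt{T/n}$.

(b) Fix $\epsilon\le\epsilon_0$. For all sufficiently large $n$ and all $T\le\sqrt n$, the lower bounds in Theorem 1 also hold for estimating $V$ within $\epsilon T$, with probability $2/3$, for every $F$ and every simulator.

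Section 3 presents the procedures and Section 4 the ingredients of the lower bounds. The proofs are in the appendices.

## 3 PERTURBATIONS THAT ATTAIN THE BOUNDS

### 3.1 Expansion Along a Resample

As in Lam and Qian (2019), we mix $\hat F$ with a resample. Let $h^{sym}$ be the average of $h$ over permutations of its arguments, and let $E_t$ integrate the $t$-th argument against $\hat F$. Define
$$h_k=\prod_{t\le k}(\mathrm{Id}-E_t)\prod_{t>k}E_t\,h^{sym}.$$
The kernel $h_k$ has mean zero in each argument, and $\binom Tk E_{\hat F}[h_k^2]\le1$ by orthogonality. Expanding the product measure gives
$$\psi((1-u)\hat F+uG)=\psi(\hat F)+\sum_{k=1}^Ta_k(G)u^k,\qquad a_k(G)=\binom Tk\int h_k\,dG^{\otimes k}. \tag{2}$$
In particular, $a_1(G)=\int IF\,dG$.

A *resample of size $s$* is the empirical distribution $G$ of i.i.d. draws $Z_1,\dots,Z_s$ from $\hat F$. Any function of these draws has an orthogonal Hoeffding decomposition $\sum_{A\subseteq\{1,\dots,s\}}f_A$, where $f_A$ depends only on $(Z_i)_{i\in A}$ and has mean zero in each of them. Let $a_{k,r}$ be the sum of the components of $a_k(G)$ with $|A|=r$. Thus $a_k=\sum_{r=0}^ka_{k,r}$, and $a_{k,0}$ is a constant.

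**Lemma 1** For every simulator, every $s\ge T$ and $1\le r\le k\le T$,
$$E[a_{k,r}^2]\le\Big(\frac{200\,T\kappa}{s}\Big)^k\kappa^{-r}.$$

Lemma 1 replaces the usual smoothness assumptions. It suggests a resample size of order $T\kappa$, which is *larger* than the data size when $T>\sqrt n$. The additional decay in $r$ will let us use resamples selected according to earlier outputs.

### 3.2 Estimation Procedures

Fix $\delta\in(0,1/2]$, and let $d$ be the least positive integer with $d^32^{-d}\le\delta^2$, so that $d=O(\log(1/\delta))$. We use a standard one-sided difference formula on the Chebyshev nodes $v_l=(1-\cos(l\pi/d))/2$, $l=0,\dots,d$.

Let $\omega_l$ be the derivative at zero of the $l$-th Lagrange polynomial for these nodes. Then $\sum_l\omega_lf(v_l)=f'(0)$ for polynomials $f$ of degree at most $d$. The weights alternate in sign, so applying this formula to the shifted Chebyshev polynomial gives $\sum_l|\omega_l|=2d^2$.

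The subroutine $\mathrm{Probe}(G,u,R)$ averages $R$ independent repetitions of the following step. Choose $l$ with probability $|\omega_l|/(2d^2)$, make one run under $(1-uv_l)\hat F+uv_lG$, and record $2d^2\,\mathrm{sign}(\omega_l)Y/u$. By (2), given $G$, the average has
$$\text{mean }\ a_1(G)+\sum_{k>d}\tau_ku^{k-1}a_k(G),\qquad\text{variance at most }\ \frac{4d^4}{Ru^2}, \tag{3}$$
where $\tau_k=\sum_l\omega_lv_l^k$ satisfies $|\tau_k|\le2d^2$.

**Algorithm 1** Resample Perturbation (nonadaptive, outputs only)

Parameters: $s=\lceil800T\kappa\rceil$, $R=\lceil4d^4s/T\rceil$, $B=\lceil\delta^{-2}\rceil$.

1. Draw independent resamples $G$ and $G'$ of size $s$.
2. Obtain $D_1,D_2$ from two calls of $\mathrm{Probe}(G,1,R)$, and $D_1',D_2'$ from two calls of $\mathrm{Probe}(G',1,R)$.
3. Output the average of $\frac s2(D_1-D_1')(D_2-D_2')$ over $B$ independent repetitions of steps 1 and 2.

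**Algorithm 2** Tournament Perturbation (adaptive, logged inputs)

Parameters: $M=\lceil\sqrt\kappa/\delta+\delta^{-2}\rceil$, $u=\frac1{40}\min(1,\sqrt{M/\kappa})$, $R=\lceil d^4/(u\delta)^2\rceil$.

1. Make $M$ pairs of runs under $\hat F$. In a pair with outputs $Y,Y'$, declare the first run the winner with probability $\frac12+\frac{Y-Y'}4$, and otherwise the second.
2. Let $G^+$ and $G^-$ be the empirical distributions of the $MT$ variates used by the winners and by the losers, respectively.
3. Output $T\,[\mathrm{Probe}(G^+,u,R)-\mathrm{Probe}(G^-,u,R)]$.

Algorithm 2 has the two-stage form of the two-point method. Its second step resembles an update of the cross-entropy method (Rubinstein 1999).

### 3.3 Overall Effort

**Theorem 3 (Upper bounds)** The bound $E|\hat\sigma^2-\sigma^2|\le C\delta T$ is attained for all simulators with outputs in $[-1,1]$

(a) by Algorithm 1, with $O(d^4\kappa/\delta^2)$ runs;

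(b) by Algorithm 2, with $O(d^4(\sqrt\kappa/\delta+\delta^{-2}))$ runs;

(c) when $\delta\le n^{-1/2}$, by a two-stage procedure using outputs only, with $O(d^4(\kappa\sqrt n/\delta+\delta^{-2}))$ runs;

(d) by a nonadaptive procedure using logged inputs, with $O(\sqrt n/\delta+\delta^{-2})$ runs.

Taking $\delta=c\epsilon$ and applying Markov's inequality gives the upper bounds in Theorem 1.

To see where the fourth root comes from, fix $\delta$. The pilot in Algorithm 2 is far too small to estimate the influence function. Nevertheless, the slopes toward $G^+$ and $G^-$ differ by exactly $\theta$ in expectation. These distributions contain only $MT$ variates, so Lemma 1 permits a step $u$ of order $\sqrt{M/\kappa}$. Measuring a slope with that step takes order $\kappa/M$ runs. The total effort $M+\kappa/M$ is smallest at $M=\sqrt\kappa$.

## 4 LIMITS ON THE SIMULATION EFFORT

A run sees $T$ draws from $G$, so a simulator can test whether $G=\hat F$ by counting ties, as in the collision test of Goldreich and Ron (2000). Our difficult simulators return pure noise when the test rejects. A perturbation small enough to pass the test moves their mean output by only about $\kappa^{-1/2}$, unless it is aligned with a hidden sign vector $x$.

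Write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, and $x^j$ for $x$ with its $j$-th sign reversed.

**Lemma 2** Let $p=\lfloor n/2\rfloor$. There are functions $h_x$, $x\in\{\pm1\}^p$, bounded by one, with performance measures $\psi_x$ and influence functions $IF_x$, and a number $\theta_0\in[c,1]$, such that the following hold for every $G$. The expectations $E_x$ and $E_{x,y}$ are over independent uniform sign vectors.

(i) $\frac1n\sum_jIF_x(j)IF_y(j)=T\theta_0\,(x\cdot y)/p$ for all $x,y$.

(ii) $E_x[\psi_x(G)^2]\le C/\kappa$, and $\sum_j(\psi_x(G)-\psi_{x^j}(G))^2\le C/\kappa$ for all $x$.

(iii) $K_G(x,y):=E_G[h_xh_y]$ satisfies $E_{x,y}\exp(c\kappa|K_G(x,y)|)\le2$.

With logged inputs, each run reveals a bounded amount of information about $x$. Part (iii) then limits the evidence that the $b$-th run can supply against $\sigma^2=0$ to order $b/\kappa$. The total is of order $N^2/\kappa$, which explains the bound $\sqrt\kappa$.

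For adaptive procedures with outputs only, we average two of these simulators, so that $\sigma^2$ encodes the correlation between two sign vectors. A reduction of this kind goes back to Indyk and Woodruff (2003). We combine it with the following variant of an inequality of Hadar et al. (2019), who build on Liu et al. (2017). Its proof adapts their argument. Here $KL$ denotes relative entropy.

**Lemma 3** Let $(x_j,y_j)$, $j\le p$, be i.i.d. pairs of uniform signs with correlation $\rho\in[0,1/2]$. Let $\Pi$ take finitely many values, with conditional law of the form $P_{x,y}(\pi)=\Phi_\pi(x)\Psi_\pi(y)>0$, and let $Q_\rho$ be its marginal law. Then
$$KL(Q_\rho\|Q_0)\le C\rho^2\max_{x,y}\sum_j\big[KL(P_{x,y}\|P_{x^j,y})+KL(P_{x,y}\|P_{x,y^j})\big].$$

## 5 CONCLUSION

We have determined the worst-case effort needed to estimate input variance to a fixed accuracy, for bounded finite-horizon simulators run independently under chosen input distributions. It is of order $\min(T,\sqrt n)$, unless the analyst both logs the inputs and adapts the perturbations, in which case it is the square root of this. One round of adaptation suffices.

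Two gaps remain in the dependence on $\epsilon$. One is the logarithmic factor, and the other is the nonadaptive logged setting with $T<\sqrt n$. The constants in our algorithms were chosen for the proofs and have not been tuned numerically. It would also be useful to know which structural properties of a simulator, such as insensitivity to ties, lower the cost.

## A PROOFS OF THE UPPER BOUNDS

For functions on the labels, write $\langle f,f'\rangle=\frac1n\sum_jf(j)f'(j)$, with norm $\|f\|$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. Put $g=IF/\sqrt T$. Then $g$ is centered, $\|g\|^2=\theta\le1$, and $\max_j|g(j)|\le2\sqrt T$.

**Proof of Lemma 1.** Put $q=T/k\ge1$. For $\mathbf i\in\{1,\dots,s\}^k$, let $H_{\mathbf i}=h_k(Z_{i_1},\dots,Z_{i_k})$, so that $a_k=\binom Tks^{-k}\sum_{\mathbf i}H_{\mathbf i}$. We first show that
$$\|H_{\mathbf i}\|_2\le2^k\prod\beta(m),\qquad\beta(m):=\min\{1,\,q^{-m/2}n^{(m-1)/2}\}, \tag{4}$$
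where the product is over the distinct indices in $\mathbf i$ and $m$ is the multiplicity of the index.

Choose any set $S$ of these distinct indices, occupying $w$ positions in total. Apply $\mathrm{Id}-E_t$ to $h^{sym}$ in the other $k-w$ positions, and fix the values there. The result is a symmetric function of $T-k+w$ arguments, bounded by $2^k$. Its Hoeffding kernel of order $w$ is the corresponding section of $h_k$. Under $\hat F^{\otimes w}$, this section therefore has mean square at most
$$4^k\Big/\binom{T-k+w}{w}=4^k\prod_{l=1}^w\frac l{T-k+l}\le4^kq^{-w}.$$
The actual values in the $w$ positions are independent of the fixed ones. Their law has density at most $n^{w-|S|}$ with respect to $\hat F^{\otimes w}$. Hence $E[H_{\mathbf i}^2]\le4^k\prod_Sq^{-m}n^{m-1}$, and the best choice of $S$ gives (4).

Next,
$$\beta(m)\le q^{-1/2}\kappa^{(m-1)/2}\quad(m\ge1),\qquad\beta(m)\le q^{-1}\kappa^{m/2}\quad(m\ge2). \tag{5}$$
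The case $m=1$ is immediate. If $m\ge2$ and $\kappa=T$, both right sides are at least one. If $m\ge2$ and $\kappa=\sqrt n$, use $\min(1,z)\le z^{1/m}$ and $\min(1,z)\le z^{2/m}$, together with $(m-1)/m\le(m-1)/2$ and $2(m-1)/m\le m/2$.

Now consider the inner product of the order-$r$ parts of $H_{\mathbf i}$ and $H_{\mathbf i'}$. A nonzero Hoeffding component of $H_{\mathbf i}$ involves only indices in $\mathbf i$, and it involves every index that occurs exactly once in $\mathbf i$. So the inner product vanishes unless the two tuples share at least $r$ indices and every unshared index has multiplicity at least two. In that case the tuples contain $b\le k$ distinct indices in all.

By (5), a shared index with multiplicities $m,m'$ contributes at most $q^{-1}\kappa^{(m+m')/2-1}$ to the product of the two bounds (4). An unshared index contributes at most $q^{-1}\kappa^{m/2}$. The inner product is thus at most $4^kq^{-b}\kappa^{k-r}$.

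There are at most $\binom sbb^{2k}\le e^ks^bk^{2k-b}$ pairs of tuples with $b$ distinct indices, and $\binom Tk\le(eq)^k$. Therefore
$$E[a_{k,r}^2]\le(4e^3)^k\kappa^{k-r}\sum_{b=1}^k(T/s)^{2k-b}\le k\,(4e^3T\kappa/s)^k\kappa^{-r}.$$
Finally, $k\le2^k$ and $8e^3<200$. ∎

**Proof of Theorem 3.** *(a)* For a resample $G$ of size $s$, let $\xi(j)=\sqrt s(nG_j-1)$. For centered $f$ we have $\langle f,\xi\rangle=s^{-1/2}\sum_if(Z_i)$. Hence $E\langle f,\xi\rangle^2=\|f\|^2$, $E\|\xi\|^2=n-1$, and
$$E[\langle g,\xi\rangle^2\langle f,\xi\rangle^2]\le3\|g\|^2\|f\|^2+\langle g^2,f^2\rangle/s\le7\|f\|^2. \tag{6}$$
With the parameters of Algorithm 1, (3) gives
$$W:=\sqrt{s/T}\;\mathrm{Probe}(G,1,R)=\mu+\langle g,\xi\rangle+\zeta+\eta. \tag{7}$$
Here $\mu$ is a constant, the simulation noise satisfies $E[\zeta|G]=0$ and $E[\zeta^2|G]\le1$, and $\eta=\sqrt{s/T}\sum_{k>d}\tau_k(a_k-a_{k,0})$. Lemma 1 gives $Var(a_k)\le k4^{-k}/\kappa$, so $\|\eta\|_2\le Cd^32^{-d}\le C\delta^2$.

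The estimate $\hat\sigma^2/T$ averages $B$ copies of $\frac12(W_1-W_1')(W_2-W_2')$, in which $\mu$ cancels. If the $\eta$ terms are deleted, each copy has mean $\theta$. It also has bounded variance, by (6) with $f=g$ and the conditional independence of the noises. Restoring the $\eta$ terms changes each copy by at most $C\delta^2$ in $L^1$. Thus $E|\hat\sigma^2/T-\theta|\le C\delta$. The number of runs is $4BR$.

*(b)* The input vectors of the $M$ winners are i.i.d. with density $1+(h-\psi(\hat F))/2$ with respect to $\hat F^{\otimes T}$. Those of the losers are i.i.d. with density $1-(h-\psi(\hat F))/2$. Both densities are at most two. Since $E_{\hat F}[h\sum_tIF(X(t))]=\sigma^2$,
$$E[a_1(G^\pm)]=\pm\theta/2,\qquad Var(a_1(G^\pm))\le2\theta/M\le2\delta^2. \tag{8}$$

Regard $a_{k,r}$, defined for an ordinary resample of size $s=MT$, as a fixed function of $M$ blocks of $T$ variates. For $r\ge1$, group its Hoeffding components according to the set of blocks they involve. There are at most $M^r$ groups. They are orthogonal under ordinary resampling, and each involves at most $r$ blocks. Passing to the law of the winners, or of the losers, multiplies the mean square of each group by at most $2^r$. By the triangle inequality, Cauchy–Schwarz and Lemma 1,
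$$\|a_{k,r}(G^\pm)\|_2\le(2M)^{r/2}\Big(\frac{200\kappa}M\Big)^{k/2}\kappa^{-r/2}\le20^k\max(1,\kappa/M)^{(k-1)/2}.$$
The choice of $u$ then gives $u^{k-1}\|a_k(G^\pm)-a_{k,0}\|_2\le40k2^{-k}$.

The constants $a_{k,0}$ cancel between the two probes. So the terms with $k>d$ in (3) contribute at most $Cd^32^{-d}$ in $L^2$ to $\hat\sigma^2/T$. The noise in each probe has variance at most $4\delta^2$. Together with (8), this proves the error bound. The number of runs is $2M+2R$, and
$$R\le Cd^4\delta^{-2}\max(1,\kappa/M)\le Cd^4(\delta^{-2}+\sqrt\kappa/\delta).$$

*(c)* Let $B=\lceil\sqrt n/\delta\rceil\ge n$. Let $\hat g$ average $B$ copies of $(W-W')\xi$, where $(W,\xi)$ is as in (7) and $W'$ is an independent copy of $W$. Let $\tilde g$ be the same average with the $\eta$ terms deleted. Then $E\tilde g=g$, and by (6) the covariance operator of $\tilde g$ has norm at most $C/B$. Also $E\|\hat g-\tilde g\|\le C\delta^2\sqrt n\le C\delta$. For two independent copies $\hat g_1,\hat g_2$, it follows that
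$$E\|\hat g_i\|\le C,\qquad E|\langle\hat g_1-g,\hat g_2-g\rangle|\le C\sqrt n/B+C\delta\le C\delta.$$
We use the usual correction for a quadratic functional (see Bickel and Ritov 1988):
$$\theta=\langle g,\hat g_1+\hat g_2\rangle-\langle\hat g_1,\hat g_2\rangle+\langle\hat g_1-g,\hat g_2-g\rangle.$$
The second term is known and the third is small. The second stage estimates the first term.

Split $\hat g_1+\hat g_2$ into its positive and negative parts and normalize each. It suffices to estimate $\langle g,f\rangle$ for a known $f\ge0$ with $\|f\|=1$. Let $\bar f\le1$ be the mean of $f$, and define the probability vector
$$G_j=\frac1n\Big(1+\frac{f(j)-\bar f}{2\sqrt T}\Big).$$
Then $a_1(G)=\langle g,f\rangle/2$, and Cauchy–Schwarz gives $|a_k(G)|\le\binom Tk^{1/2}(2\sqrt T)^{-k}\le2^{-k}$. By (3), $2\,\mathrm{Probe}(G,1,\lceil d^4/\delta^2\rceil)$ estimates $\langle g,f\rangle$ with mean absolute error at most $C\delta$. The two stages use $O(d^4\kappa B)$ and $O(d^4/\delta^2)$ runs.

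*(d)* This is the covariance estimator of Lam and Qian (2019) in split-sample form, with the variates of a run under $\hat F$ serving as the resample. With $s=T$, we have $E[Y\xi]=g$ and $E[Y^2\langle f,\xi\rangle^2]\le\|f\|^2$. If $\hat g_1,\hat g_2$ are independent averages of $B$ copies of $Y\xi$, then $E|\langle\hat g_1,\hat g_2\rangle-\theta|\le2/\sqrt B+\sqrt n/B$. Take $B=\lceil\sqrt n/\delta+\delta^{-2}\rceil$. ∎

## B PROOFS OF THE LOWER BOUNDS

**Proof of Lemma 2.** *The test.* Put $D=|G-\hat F|^2$ and $D_0=1/(T\kappa)$. Suppose first that $T\ge6$, and take three disjoint segments of the run, each of length $L=\lfloor T/3\rfloor$.

The fraction of tied pairs in a segment is a U-statistic with mean $|G|^2=1/n+D$. Its variance is at most
$$\frac4L\sum_jG_j\Big(G_j-\frac1n\Big)^2+\frac{2|G|^2}{L(L-1)}\le C\Big(\frac{D/n+D^{3/2}}T+\frac{1/n+D}{T^2}\Big)\le C\big(D_0^2+D^{3/2}D_0^{1/2}\big).$$
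The last step uses $D_0\ge T^{-2}$ and $D_0\ge1/(T\sqrt n)$.

Call the run *accepted* if this fraction is at most $1/n+C_1D_0$ in each of the first two segments, and let $A(G)$ be the probability of acceptance. For a large universal $C_1$, Chebyshev's inequality gives $A(\hat F)\ge1/4$. If $D\ge2C_1D_0$, it shows that each segment passes with probability at most $C(D_0/D)^{1/2}$. Hence $A(G)D\le CD_0$ for every $G$. Since $D_0\le\kappa^{-2}$ and $n^{-1/2}\le\kappa^{-1}$,
$$A(G)\,(LD+|G|)\le C/\kappa. \tag{9}$$
If $T<6$, accept every run, take $L=1$, and use the first variate as the third segment. Then (9) is trivial.

*The signal.* Define $\tilde x(2j-1)=x_j$ and $\tilde x(2j)=-x_j$, with $\tilde x(n)=0$ if $n$ is odd. Let $\alpha=L^{-1/2}$, let $S_x=\alpha\sum\tilde x(X(t))$ with the sum over the third segment, and set
$$h_x=\mathbf 1\{\text{accepted}\}\,\sin S_x.$$
Put $w_j=G_{2j-1}+G_{2j}$ and $\gamma_j=G_{2j-1}-G_{2j}$. Then $|w|^2\le2|G|^2$ and $|\gamma|^2\le2D$, so (9) gives
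$$A(G)\,(L|\gamma|^2+|w|)\le C/\kappa. \tag{10}$$
By independence of the segments,
$$\psi_x(G)=A(G)\,\mathrm{Im}\,\phi_x^L,\qquad\phi_x=E_G\,e^{\mathrm i\alpha\tilde x(X)}=1-(1-\cos\alpha)\sum_jw_j+\mathrm i\,(\gamma\cdot x)\sin\alpha.$$

*(i)* At $G=\hat F$, $\phi_x$ equals a real number $\phi_0\ge\cos\alpha$ that does not depend on $x$. Differentiating gives $IF_x=\lambda\tilde x$, where
$$\lambda=A(\hat F)L\phi_0^{L-1}\sin\alpha\ge\sqrt L/16.$$
So (i) holds with $\theta_0=2p\lambda^2/(nT)\ge c$, and $\theta_0\le1$ by (1).

*(ii)* Since $|\phi_x|\le1$, we have $|\psi_x(G)-\psi_y(G)|\le A(G)\sqrt L\,|\gamma\cdot(x-y)|$. Take $y=-x$, noting that $\psi_{-x}=-\psi_x$, and then take $y=x^j$. Both claims follow from (10).

*(iii)* For $|z|\le v\le1$, define
$$\Gamma(v,z)=\mathrm{Re}\,\big(1-v(1-\cos2\alpha)+\mathrm iz\sin2\alpha\big)^L.$$
The base is a value of a characteristic function, so its modulus is at most one. Thus $|\partial_v\Gamma|\le2$ and $|\partial_z^2\Gamma|\le4L$. As $\Gamma$ is even in $z$, we get $|\Gamma(v,z)-\Gamma(v,0)|\le2Lz^2$.

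We have $E_G\cos(S_x\pm S_y)=\Gamma(v_\pm,z_\pm)$, where $v_\pm=\sum_jw_j(1\pm x_jy_j)/2$ and $z_\pm=\gamma\cdot(x\pm y)/2$. The identity $2\sin S_x\sin S_y=\cos(S_x-S_y)-\cos(S_x+S_y)$ yields
$$|K_G(x,y)|\le A(G)\Big(\Big|\sum_jw_jx_jy_j\Big|+\frac L2(\gamma\cdot x)^2+\frac L2(\gamma\cdot y)^2\Big).$$
By (10), this is at most $(C/\kappa)(|U_1|+U_2^2+U_3^2)$, where each $U_i$ is a sum of independent signs with a coefficient vector of norm at most one. Each such sum satisfies $Ee^{U_i^2/4}\le\sqrt2$. Hölder's and Jensen's inequalities give (iii). ∎

**Proof of Lemma 3.** Let $I$ denote mutual information under correlation $\rho$. The relative entropy between the laws of $(x,y,\Pi)$ under $\rho$ and under zero correlation is $I(x;y)$. Under zero correlation, $x$ and $y$ remain independent given $\Pi$. The chain rule therefore gives
$$I(x;y)\ge KL(Q_\rho\|Q_0)+I(x;y|\Pi).$$
With $O_j=(\Pi,x_{<j},y_{>j})$, the chain rule also gives $I(x;y|\Pi)\ge\sum_jI(x_j;y_j|O_j)$. Hence
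$$KL(Q_\rho\|Q_0)\le\sum_j\big[I(x_j;y_j)-I(x_j;y_j|O_j)\big]. \tag{11}$$

Sum out $x_{>j}$ in $\Phi_\pi$ and $y_{<j}$ in $\Psi_\pi$. This shows that, given $O_j$, the law of $(x_j,y_j)$ is proportional to
$$e^{b_1x_j+b_2y_j}(1+\rho x_jy_j)$$
for some $b=b(O_j)\in\mathbb R^2$. Let $J(b,\rho)$ be the mutual information of this law.

The function $J$ is smooth and nonnegative for $|\rho|<1$ and vanishes at $\rho=0$. So it equals $\rho^2$ times a smooth function. It is also invariant under $b\mapsto-b$. Taylor's theorem on $\{|b|\le1,\ |\rho|\le1/2\}$, together with $J(0,\rho)\le\rho^2$ when $|b|>1$, gives
$$J(0,\rho)-J(b,\rho)\le C\rho^2\min(1,|b|^2).$$
The $j$-th term of (11) is thus at most $C\rho^2E\min(1,|b|^2)$.

Conditioning on $O_j$ shifts the log-odds of $x_j$ given $y_j$ by $2b_1$, starting from a probability in $[1/4,3/4]$. Therefore
$$c\,E\min(1,b_1^2)\le I(x_j;O_j|y_j)\le I(x_j;\Pi\,|\,x_{-j},y)\le E\,KL(P_{x,y}\|P_{x^j,y}).$$
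The three steps use Pinsker's inequality, independence of the pairs, and convexity of $KL$ in its second argument. The symmetric bound holds for $b_2$. Summing over $j$ completes the proof. ∎

**Proof of the lower bounds in Theorem 1.** All simulators below have outputs $\pm1$, so they are specified by $h$. For two such outputs with means $m,m'\in[-1/2,1/2]$, the relative entropy is at most $2(m-m')^2$.

In each case we give two priors on $h$ under which $\theta$ lies in two sets at distance at least $3\epsilon$, except with probability $0.01$ under each. An $\epsilon$-accurate procedure then forces the two laws of its observations to have total variation distance at least $1/4$. Their relative entropy and their $\chi^2$ divergence are then at least $1/8$. We bound these divergences from above for each value of the procedure's random seed, so we may treat the procedure as deterministic. Let $G^{(b)}$ be the distribution used in run $b\le N$.

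*The term $\epsilon^{-2}$, and nonadaptive procedures with outputs only.* Draw $x$ uniformly and reveal it. Compare $h=h_x/4$ with $h=(1/4+6\epsilon/\theta_0)h_x$. The values of $\theta$ differ by at least $3\epsilon$. In every setting the relative entropy is at most $CN\epsilon^2$, so $N\ge c/\epsilon^2$.

For a nonadaptive procedure, the $G^{(b)}$ do not depend on $x$. With outputs only, Lemma 2(ii) improves the bound to $C\epsilon^2\sum_bE_x[\psi_x(G^{(b)})^2]\le CN\epsilon^2/\kappa$. Hence $N\ge c\kappa/\epsilon^2$.

*Logged inputs.* Compare $h=0$, whose observations have law $P_0$, with $h=ah_x$, whose observations have law $P_x$. Here $a^2=3\epsilon/\theta_0$ and $x$ is uniform and hidden. Put $\bar P=E_xP_x$ and $z=a^2N$. Let $c_1$ be the constant in Lemma 2(iii).

For a nonadaptive procedure with $z\le c_1\kappa$, independence of the runs and two applications of Jensen's inequality give
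$$1+\chi^2(\bar P\|P_0)=E_{x,y}\prod_b\big(1+a^2K_{G^{(b)}}(x,y)\big)\le\frac1N\sum_bE_{x,y}\,e^{z|K_{G^{(b)}}(x,y)|}\le2^{z/(c_1\kappa)}.$$
Thus accuracy requires $z\ge c\kappa$, that is, $N\ge c\kappa/\epsilon$.

For an adaptive procedure, let $\nu_b$ be the posterior law of $x$ before run $b$, and let $\nu_1$ be the uniform prior. The expectation of $KL(\nu_b\|\nu_1)$ is the mutual information between $x$ and the past. Hence
$$E\,KL(\nu_b\|\nu_1)\le E_xKL(P_x\|P_0)\le2z.$$
Given the past, the inputs of run $b$ have the same law under both hypotheses and are independent of $x$. Given also these inputs, the output has mean $a\int h_x\,d\nu_b$ under $\bar P$ and mean zero under $P_0$. By the chain rule,
$$KL(\bar P\|P_0)\le2a^2\sum_bE\iint K_{G^{(b)}}\,d\nu_b\,d\nu_b.$$
Apply the variational inequality $\int f\,d\nu\le KL(\nu\|\nu')+\log\int e^f\,d\nu'$ with $\nu=\nu_b^{\otimes2}$, $\nu'=\nu_1^{\otimes2}$ and $f=c_1\kappa K_{G^{(b)}}$. By Lemma 2(iii), the double integral is at most $(2KL(\nu_b\|\nu_1)+\log2)/(c_1\kappa)$. Therefore
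$$1/8\le Cz(1+z)/\kappa.$$
Since $\kappa\ge1$, this gives $z\ge c\sqrt\kappa$, that is, $N\ge c\sqrt\kappa/\epsilon$.

*Adaptive procedures with outputs only.* Take $h=a(h_x+h_y)/2$, so that $\theta=a^2\theta_0(1+x\cdot y/p)/2$ by Lemma 2(i). Compare the priors of Lemma 3 with correlations zero and $\rho$, where
$$\rho=C_2\max(\epsilon,n^{-1/2}),\qquad a^2=\tfrac14\min(1,\epsilon\sqrt n),$$
and $C_2$ is a large universal constant. If $n<4C_2^2$, then $\kappa$ is bounded and the bound $c/\epsilon^2$ already suffices. Otherwise $\rho\le1/2$, provided $\epsilon_0$ is small.

Under either prior, $x\cdot y/p$ is within $\rho/4$ of its mean except with probability $16/(p\rho^2)\le0.01$. The resulting gap in $\theta$ is $a^2\theta_0\rho/4=C_2\theta_0\epsilon/16\ge3\epsilon$.

Generate each output by tossing a fair coin and running $ah_x$ or $ah_y$ accordingly. Let $\Pi$ record all coins and outputs. Its law has the product form required by Lemma 3. By the chain rule and Lemma 2(ii),
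$$\sum_jKL(P_{x,y}\|P_{x^j,y})\le2a^2\sum_bE_{P_{x,y}}\sum_j\big(\psi_x(G^{(b)})-\psi_{x^j}(G^{(b)})\big)^2\le Ca^2N/\kappa,$$
and likewise for $y$. Lemma 3 gives $1/8\le C\rho^2a^2N/\kappa$. This is $N\ge c\min(\kappa/\epsilon^2,\kappa\sqrt n/\epsilon)$. ∎

## C PROOF OF THEOREM 2

*(a)* Denote the data by $X_1,\dots,X_n$, and let $E_*$ refer to a run under $\hat F$ given the data. Let $N_j$ count the draws of label $j$, and let $J$ be the number of distinct labels drawn. The law of $J$ does not depend on the data.

As in Zhou et al. (2021), we pass to U-statistics. We have $\psi(\hat F)=E_*U_J$, where $U_k=E_*[h|J=k]$ is a U-statistic of order $k\le T$ with kernel bounded by one. Its Hoeffding components satisfy
$$Var(U_{k,r})\le(T/n)^rw_{k,r},\qquad w_{k,r}\ge0,\qquad\sum_{r\ge1}w_{k,r}\le1.$$
Write $U_{k,1}=\frac1n\sum_j\varphi_k(X_j)$ and $\varphi=E_*\varphi_J$. These functions are centered, are bounded by $2T$, and have second moments at most $T$. Consequently
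$$0\le V-E\varphi^2\le T^2/n,\qquad E\Big|\frac1n\sum_j\varphi(X_j)^2-E\varphi^2\Big|\le2T\sqrt{T/n}.$$
By Cauchy–Schwarz, it remains to prove
$$E\,\frac1n\sum_j(IF(j)-\varphi(X_j))^2\le CT^2/n. \tag{12}$$

We have $IF(j)=nE_*[h\,(N_j-T/n)]$. With $e_j=(N_j-1)^+$ and $\bar e$ the average of the $e_j$,
$$N_j-T/n=(\mathbf 1\{N_j>0\}-J/n)+(e_j-\bar e).$$
The vector $(e_j-\bar e)_j$ is exchangeable and sums to zero. Its covariance matrix therefore has norm at most $2E_*e_1^2\le2E_*[N_1(N_1-1)]\le2T^2/n^2$. Its contribution to $IF$ has squared norm at most $2T^2/n$.

Given $J=k$, the other term contributes $(n-k)(U_k-U_k^{(-j)})$, where the superscript deletes observation $j$. The part of order $r$ has mean square $(n-k)^2\frac r{n-r}Var(U_{k,r})$. Since $T\le n/2$, these sum over $r\ge2$ to at most $2T^2/n$. The part of order one is $\frac{n-k}{n-1}(\varphi_k(X_j)-U_{k,1})$, which is within $2T/\sqrt n$ of $\varphi_k(X_j)$ in $L^2$. Averaging over $k$ proves (12).

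*(b)* The functions in Lemma 2 pair up the observations, so we modify them to be independent of the data. Let $F$ be uniform on a set of $n^3$ points. Give every point its own sign, independently across points, and use these signs in place of $\tilde x$ in $h_x$. The data have the same law under all hypotheses, and they are distinct with probability at least $1-1/n$.

Given distinct data, the runs depend only on the $p=n$ signs at the observations. The formulas in the proof of Lemma 2 hold with $w=\gamma=G$. Since $T\le\sqrt n$, we have $L|G|^2\le1/\kappa+LD$. So (10) remains valid, and with it Lemma 2(ii) and (iii).

Let $\bar x=O_p(n^{-1/2})$ be the average of the $n$ signs. At $\hat F$ we have $\phi_x=\cos\alpha+\mathrm i\bar x\sin\alpha$, and
$$IF_x(j)=A(\hat F)L\sin\alpha\;\mathrm{Re}(\phi_x^{L-1})\,(x_j-\bar x)+\mathrm{Im}(\phi_x^L)\,IF_A(j).$$
Here $IF_A$ is the influence function of $A$, and $\|IF_A\|\le\sqrt T$ by (1). The powers of $\phi_x$ in this formula differ from those of $\cos\alpha$ by at most $\sqrt L|\bar x|=O_p(n^{-1/4})$. Hence Lemma 2(i) holds, for some $\theta_0\ge c$, up to an error $o_p(T)$. By part (a), $V/T=\theta+o_p(1)$. Both errors are uniform in $T\le\sqrt n$.

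For fixed $\epsilon$ and large $n$, each pair of priors in Appendix B therefore separates $V/T$ by more than $2\epsilon$, except with probability $0.02$ under each. The total variation distance must still be at least $1/4$, and the divergence bounds are unchanged. ∎

## REFERENCES

Barton, R. R. 2012. "Tutorial: Input Uncertainty in Output Analysis". In *Proceedings of the 2012 Winter Simulation Conference*.

Bickel, P. J., and Y. Ritov. 1988. "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates". *Sankhyā A* 50(3):381–393.

Cheng, R. C., and W. Holland. 1997. "Sensitivity of Computer Simulation Experiments to Errors in Input Data". *Journal of Statistical Computation and Simulation* 57:219–241.

Cheng, R. C., and W. Holland. 1998. "Two-Point Methods for Assessing Variability in Simulation Output". *Journal of Statistical Computation and Simulation* 60(3):183–205.

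Goldreich, O., and D. Ron. 2000. "On Testing Expansion in Bounded-Degree Graphs". *Electronic Colloquium on Computational Complexity* TR00-020.

Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. "Communication Complexity of Estimating Correlations". In *Proceedings of the 51st ACM Symposium on Theory of Computing*.

Indyk, P., and D. Woodruff. 2003. "Tight Lower Bounds for the Distinct Elements Problem". In *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*.

Kong, W., and G. Valiant. 2018. "Estimating Learnability in the Sublinear Data Regime". In *Advances in Neural Information Processing Systems 31*.

Lam, H. 2022. "Cheap Bootstrap for Input Uncertainty Quantification". In *Proceedings of the 2022 Winter Simulation Conference*.

Lam, H., and H. Qian. 2017. "Optimization-Based Quantification of Simulation Input Uncertainty via Empirical Likelihood". arXiv:1707.05917.

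Lam, H., and H. Qian. 2019. "Random Perturbation and Bagging to Quantify Input Uncertainty". In *Proceedings of the 2019 Winter Simulation Conference*.

Lam, H., and H. Qian. 2022. "Subsampling to Enhance Efficiency in Input Uncertainty Quantification". *Operations Research* 70(3):1891–1913.

Lin, Y., E. Song, and B. L. Nelson. 2015. "Single-Experiment Input Uncertainty". *Journal of Simulation* 9(3):249–259.

Liu, J., P. Cuff, and S. Verdú. 2017. "Secret Key Generation with Limited Interaction". *IEEE Transactions on Information Theory* 63(11):7358–7381.

Matulef, K., R. O'Donnell, R. Rubinfeld, and R. A. Servedio. 2010. "Testing Halfspaces". *SIAM Journal on Computing* 39(5):2004–2047.

Rubinstein, R. Y. 1999. "The Cross-Entropy Method for Combinatorial and Continuous Optimization". *Methodology and Computing in Applied Probability* 1(2):127–190.

Song, E., and B. L. Nelson. 2015. "Quickly Assessing Contributions to Input Uncertainty". *IIE Transactions* 47(9):893–909.

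Wager, S., T. Hastie, and B. Efron. 2014. "Confidence Intervals for Random Forests: The Jackknife and the Infinitesimal Jackknife". *Journal of Machine Learning Research* 15:1625–1651.

Wieland, J. R., and B. W. Schmeiser. 2006. "Stochastic Gradient Estimation Using a Single Design Point". In *Proceedings of the 2006 Winter Simulation Conference*, 390–397.

Zhou, Z., L. Mentch, and G. Hooker. 2021. "V-Statistics and Variance Estimation". *Journal of Machine Learning Research* 22. arXiv:1912.01089.
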